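\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Why Are Convex Optimization Curves Convex up to Step Size $1.75/L$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barzilai, Shamir and Zamani proved that gradient descent on a convex $L$-smooth function
has a convex optimization curve whenever the step size is at most $1.75/L$, and that this
threshold is sharp. Their proof rests on a sum-of-squares identity in the gradients at
three consecutive iterates. We give a shorter, self-contained proof for the full range of
step sizes, which needs no such identity. Subtracting the tangent plane at the middle
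iterate leaves a non-negative smooth function, and moving the argument of such a function
can at most double its value, up to a quadratic error. This fact, one use of convexity and
the usual bound of the gradient by the function value give the theorem.
\end{abstract}

\section{Introduction}

Gradient descent on a differentiable function $f:\R^d\to\R$, with step size $\eta>0$ and
starting point $x_0$, is the iteration
\[
x_{n+1}=x_n-\eta\nabla f(x_n),\qquad n\ge 0~.
\]
Joining the points $(n,f(x_n))$ by line segments gives its \emph{optimization curve}. This
curve is convex when no step lowers $f$ by more than the step before it did, so that slow
progress is never followed by fast progress.

Suppose that $f$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.
\citet{bsz} discovered that the curve is then convex for all $\eta\le\frac{1.75}{L}$, and
that it can fail to be convex for every $\eta\in(\frac{1.75}{L},\frac2L)$. Their proof of
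convexity starts from the interpolation inequality
\begin{equation}\label{eq:interp}
f(x)\ge f(y)+\inner{\nabla f(y)}{x-y}+\frac{1}{2L}\norm{\nabla f(x)-\nabla f(y)}^2
\end{equation}
\citep[Theorem 2.1.5]{nesterov}. They add three instances of it with weights
$\frac32,\frac12,\frac12$, regroup the resulting quadratic form in
$\nabla f(x_0),\nabla f(x_1),\nabla f(x_2)$, and rewrite that form as a sum of two squares.
We know of no other proof. The follow-up work of \citet{hieu} invokes the theorem without
reproving it. \citet{bergthomsen} develop general tools for simplifying certificates of
this kind, and apply them to convergence bounds.

In this paper, we prove the theorem by a direct estimate. The idea is to subtract from $f$
its tangent plane at $x_1$, and to apply to the remainder $h\ge0$ the \emph{doubling
inequality}
\[
h(x+v)\le 2h(x)+L\norm{v}^2~.
\]
For $h(x)=\norm{x}^2$ this is the familiar $\norm{x+v}^2\le2\norm{x}^2+2\norm{v}^2$, and
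the general case is just as easy. Because the inequality involves no gradient,
$\nabla f(x_2)$ plays no part in our calculation. We never expand or complete a square,
and the only cross term cancels upon substitution. Everything we use is proved below from
the definitions.

\section{Preliminaries}

A continuous piecewise linear function is convex exactly when its slopes are
non-decreasing. Hence the optimization curve is convex if and only if
$f(x_n)-2f(x_{n+1})+f(x_{n+2})\ge0$ for all $n\ge0$.

Smoothness will enter only through the following lemma, for which we claim no novelty.
Part (a) is the standard self-bounding property (see, e.g., \citet{srebro}, where it appears
with a different constant), and part (b) is a folklore variant.

\begin{lemma}\label{lem:nonneg}
If $h:\R^d\to[0,\infty)$ is $L$-smooth, then for all $x,v\in\R^d$,
\[
\textup{(a)}\quad h(x)\ge\frac{1}{2L}\norm{\nabla h(x)}^2~,
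\qquad\qquad
\textup{(b)}\quad h(x+v)\le 2h(x)+L\norm{v}^2~.
\]
\end{lemma}

\begin{proof}
We have
$h(x+v)-h(x)-\inner{\nabla h(x)}{v}=\int_0^1\inner{\nabla h(x+tv)-\nabla h(x)}{v}dt\le\frac L2\norm{v}^2$,
and likewise for $-v$. Thus
\[
0\le h(x\pm v)\le h(x)\pm\inner{\nabla h(x)}{v}+\frac L2\norm{v}^2~.
\]
For (a), take the minus sign and $v=\nabla h(x)/L$. For (b), add the upper bounds for the
two signs and drop $h(x-v)\ge0$.
\end{proof}

\section{Gradient Descent}

We can now prove the main result.

\begin{theorem}[{\citealp[Theorem 1]{bsz}}]\label{thm:main}
If $f:\R^d\to\R$ is convex and $L$-smooth and $0<\eta\le\frac{7}{4L}$, then gradient descent
with step size $\eta$ has a convex optimization curve from every starting point.
\end{theorem}

\begin{proof}
Any iterate can serve as the starting point, so we need only show that
$S=f(x_0)-2f(x_1)+f(x_2)$ is non-negative. Put
\[
g=\nabla f(x_1)~,\qquad h(x)=f(x)-f(x_1)-\inner{g}{x-x_1}~,\qquad
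u=\nabla h(x_0)=\nabla f(x_0)-g~.
\]
The function $h$ is convex and $L$-smooth, and it is non-negative because $f$ lies above
its tangent planes. Since $x_0-x_1=\eta(g+u)$ and $x_2-x_1=-\eta g$,
\begin{equation}\label{eq:S}
S=h(x_0)+h(x_2)+\eta\inner{g}{u}~.
\end{equation}
Let $v=\frac{u}{2L}$. By Lemma~\ref{lem:nonneg}(b), the convexity of $h$, and
$x_2-x_0=-\eta(2g+u)$, in this order,
\begin{align}
2h(x_2)&\ge h(x_2+v)-L\norm{v}^2\notag\\
&\ge h(x_0)+\inner{u}{x_2-x_0+v}-L\norm{v}^2\notag\\
&=h(x_0)-2\eta\inner{g}{u}+\Big(\frac{1}{4L}-\eta\Big)\norm{u}^2~.\label{eq:key}
\end{align}
Substituting this into \eqref{eq:S} and then applying Lemma~\ref{lem:nonneg}(a) at $x_0$,
we get
\[
2S\ge 3h(x_0)+\Big(\frac{1}{4L}-\eta\Big)\norm{u}^2
\ge\Big(\frac{7}{4L}-\eta\Big)\norm{u}^2\ge0~.\qedhere
\]
\end{proof}

The proof accounts for the constant as $\frac74=\frac32+\frac14$. With $v=0$, the doubling
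inequality says only that $h(x_2)\ge0$, and the same lines give the threshold
$\frac{3}{2L}$. A general shift $v$ gains $\inner{u}{v}-L\norm{v}^2$. This is largest at
$v=\frac{u}{2L}$, where it supplies the remaining $\frac{1}{4L}\norm{u}^2$.

The proof also shows where to look for an extremal function. On the real line, take
$h(x)=\frac L2\max\{x,0\}^2$ and $x_2=x_0/2>0$. Then $x_2+v=x_0$ and $x_2-v=0$, so both
parts of the lemma and the convexity step hold with equality. This leads to the
counterexample of \citet{bsz}. For completeness we include it, after an affine change of
its argument and values.

\begin{theorem}[{\citealp[Theorem 2]{bsz}}]\label{thm:sharp}
For $L>0$, the function $f(x)=\frac L2\max\{x,0\}^2-5Lx$ is convex and $L$-smooth on $\R$.
Its optimization curve from $x_0=14$ is non-convex for every
$\eta\in(\frac{7}{4L},\frac2L)$.
\end{theorem}

\begin{proof}
The derivative $f'(x)=L(\max\{x,0\}-5)$ is non-decreasing and $L$-Lipschitz. The iterates
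are $x_1=14-9\eta L<0$ and $x_2=14-4\eta L\in(6,7)$. In the notation of the previous proof,
$g=-5L$, $h(x)=\frac L2\max\{x,0\}^2$ and $u=14L$. The identity \eqref{eq:S} holds for any
step size, and gives
\[
\frac SL=98+\frac{x_2^2}{2}-70\eta L<98+\frac{49}{2}-70\cdot\frac74=0~.\qedhere
\]
\end{proof}

\section{Conclusion and Discussion}

We have derived the sharp threshold $\frac{1.75}{L}$ from one tangent-plane inequality and
two elementary properties of non-negative smooth functions.

Part of the argument has a counterpart in earlier work. Subtracting a tangent plane is the
textbook device for proving \eqref{eq:interp} \citep{nesterov}, and our use of
Lemma~\ref{lem:nonneg}(a) amounts to the first of the three inequalities of \citet{bsz}.
What is new is the use of doubling to obtain \eqref{eq:key}. That estimate also follows
from their other two inequalities, but each of those carries a squared term in
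$\nabla f(x_2)$, which must then be eliminated by completing a square. Doubling introduces
no such term, and working with $h$ removes the need to regroup the other two gradients. Our
final bound on $S$ is theirs without the completed square, which their proof discards in
its last step.

It would be interesting to know whether a similar argument identifies the step sizes, if
any, for which projected or proximal gradient descent always has a convex optimization
curve.

\end{document}
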